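# Null Spaces of Random Toeplitz-Block Sensing Matrices: Recovery of Burst Signals Has No Sharp Phase Transition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a Gaussian sensing matrix, the number of measurements that $\ell_1$ minimization needs to recover a fixed $k$-sparse signal in $\mathbb{R}^N$ is deterministic to first order. This paper shows that no such threshold exists for random Toeplitz-block matrices and burst signals. The matrices have a fixed number of blocks and i.i.d. centered sub-Gaussian seeds. The signals consist of finitely many separated runs of constant sign, with lengths proportional to $N$. If $k/N\to\kappa$ and the sampling ratio tends to $\delta$, where $0<\kappa<\delta<1$, then the probability of exact recovery stays bounded away from both zero and one. If each block carries at most one burst, the number of measurements needed, divided by $N$, converges in distribution to a functional of white noise. The limit law does not depend on the seed distribution, and its support is the whole interval $[\kappa,1]$. An analogous limit law replaces Wendel's threshold for the convex hull of the columns to contain the origin.

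**Keywords:** Basis pursuit, compressed sensing, null space, phase transition, Toeplitz blocks, universality, white noise

## 1. INTRODUCTION

Suppose that a $k$-sparse signal $x\in\mathbb{R}^N$ is observed through $y=Ax$, where $A$ is an $n\times N$ sensing matrix, and is estimated by solving

$$\min_{z\in\mathbb{R}^N}\|z\|_1\quad\text{subject to}\quad Az=y. \tag{$P_1$}$$

We say that $(P_1)$ *recovers* $x$ if $x$ is its unique solution.

For a matrix with i.i.d. Gaussian entries, recovery has a sharp phase transition [1, 2]. Let $k/N\to\kappa\in(0,1)$ and $n/N\to\delta$. There is a number $\delta_G(\kappa)\in(\kappa,1)$ such that the probability of recovery tends to one if $\delta>\delta_G(\kappa)$ and to zero if $\delta<\delta_G(\kappa)$, whatever the support and signs of $x$. The same curve has been observed for many other ensembles [3].

A linear, time-invariant system with several inputs and one output leads instead to a Toeplitz-block matrix. Bajwa [4] bounded the coherence and spectral norm of random matrices of this kind. He deduced recovery guarantees for signals with uniformly random support and independent nonzero entries of zero median, and he raised the issue of removing the prior on those entries.

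Such priors matter because a Toeplitz block is sensitive to the order of its columns. The simplest signals they exclude are *bursts*, in which an input has a delay followed by a run of taps of one sign. We ask where the phase transition lies for these signals. When the burst lengths are proportional to $N$, the answer is that its location remains random as $N\to\infty$.

### 1.1 Our Contribution

We study $A=\begin{bmatrix}T^1&\dots&T^m\end{bmatrix}\in\mathbb{R}^{n\times N}$, where $N=mp$ and

$$T^i_{q,j}=s^i_{p+q-j},\qquad 1\le q\le n,\quad 1\le j\le p. \tag{1}$$

Throughout, $m\ge1$ is fixed and $p\to\infty$. The seeds $s^i_t$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one. Scaling $A$ does not affect $(P_1)$, so this includes the binary model of [4].

A *profile* is a pair $S_+,S_-$ of finite unions of open intervals in $\{1,\dots,m\}\times(0,1)$, with disjoint closures. A *burst signal* with this profile has $x^i_j>0$ if $(i,j/p)\in S_+$, has $x^i_j<0$ if $(i,j/p)\in S_-$, and is zero elsewhere. Its amplitudes are arbitrary. Its sparsity satisfies $k/N\to\kappa$, where $m\kappa$ is the total length of $S_+\cup S_-$. We assume $0<\kappa<1$.

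We prove four results.

1. For every profile and every $\delta\in(\kappa,1)$, the probability of recovery stays bounded away from zero and one (Theorem 3.1). Thus recovery has nonvanishing probability when $k\sim0.99n$ and $N\sim10^6n$. Failure has nonvanishing probability when $k\sim10^{-6}n$ and $n\sim0.99N$.
2. With at most one burst per block, the critical sampling ratio has a universal limit law with support $[\kappa,1]$ (Theorem 3.2).
3. For nonnegative signals on a uniformly random support of limiting density above $1/2$, failure has nonvanishing probability at every $\delta\in(0,1)$ (Theorem 3.3).
4. The sampling ratio at which the origin leaves the convex hull of the columns has a universal limit law with support $[0,1]$ (Theorem 3.4).

A circulant example shows the mechanism. Take $m$ square circulant blocks with Gaussian seeds, and let $x$ be positive on the first block and zero elsewhere. The only possible dual certificate is constant on each block. Recovery therefore occurs exactly when the first seed has the largest sum in absolute value. This has probability $1/m$ in every dimension.

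For partial Toeplitz blocks the frequencies do not decouple. Our main technical task is to show that the low frequencies still decide exact recovery.

### 1.2 Relationship to Previous Work

Recovery guarantees for Toeplitz and partial circulant matrices appear in [5–7], and for their block versions in [4, 8]. Their sufficient conditions contain powers of $\log N$, so they do not reach the regime in which $k$, $n$ and $N$ are proportional.

In that regime, the Gaussian threshold is known to hold for broad classes of matrices with independent entries [9, 10]. Dudeja, Sen and Lu [11] proved universality of regularized least squares for nearly deterministic matrices with random column signs. Chen et al. [12] recently obtained the Gaussian threshold for exact recovery under a deterministic condition on the row-space projection, for random supports and signs. None of these results covers (1) with a fixed signal.

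The closest precedent for nonvanishing failure is the Dirac comb under random Fourier sampling, where the samples can miss the entire spectrum of the signal [13], [14, Section III-C]. To our knowledge, neither nonvanishing success throughout $\kappa<\delta<1$ nor a nondegenerate limit law has been established for Toeplitz measurements.

Onatski and Kargin [15] showed that the normalized smallest singular value of a rectangular Gaussian Toeplitz matrix tends to zero, because of rare narrow frequency bands. This is why our basic estimate must be weighted in frequency. Like them, we localize with a window concentrated in both time and frequency.

We also use two familiar patterns of argument. The passage from an a priori estimate to compactness and solvability comes from linear partial differential equations. The proof of full support follows the idea that regular Wiener functionals have connected support [16].

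## 2. GEOMETRY OF THE NULL SPACE OF RANDOM TOEPLITZ-BLOCK SENSING MATRICES

In this section, we represent $A$ as a convolution operator and prove an a priori estimate for it. We then show that the null vectors that defeat $(P_1)$ are stable under limits, and that a smooth change of the convolution kernel can create or remove them.

Extend each seed to an i.i.d. sequence indexed by $\mathbb{Z}$, and relabel column $j$ of each block as $p-j$. This only reflects the profile. The entries become $s^i_{q+j}$ with $0\le j<p$.

Let $X=\{1,\dots,m\}\times\mathbb{R}$. Functions on $X$ are $m$-tuples of functions on $\mathbb{R}$. Convolution, differentiation and the transform $\hat f(\xi)=\int f(t)e^{-\mathrm{i}\xi t}dt$ act componentwise, and the modulus of a tuple is the largest modulus of a component.

A *region* $E$ is a finite union of bounded open intervals in $\mathbb{R}$ or in $X$, and $|E|$ is its length. We write $E^{+\eta}$ for its open $\eta$-neighborhood and put $E^{-\eta}=\{t:[t-\eta,t+\eta]\subset E\}$. The symbol $\rho=\rho_\eta$ denotes an even probability density in $C_c^\infty(-\eta,\eta)$.

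A *kernel* is a distributional derivative $w=B'$ of a real function $B\in L^2_{\rm loc}(X)$. Kernels converge when their chosen primitives converge in $L^2_{\rm loc}$. Put

$$(w^i\star f)(t)=\langle w^i,f(\cdot-t)\rangle,\qquad Wh=\sum_i w^i\star h^i,\qquad W^{\mathrm T}f=(w^i\star f)_{i=1}^m .$$

Then $\int f\,Wh=\int h\,W^{\mathrm T}f$. Both operators commute with convolution by $\rho$, anticommute with differentiation, and reverse translations. They are jointly continuous in the kernel and the test function.

The matrix $A$ corresponds to the kernel

$$w_p^i=p^{-1/2}\sum_{t\in\mathbb{Z}}s^i_t\,\delta_{t/p}.$$

By Donsker's theorem, $w_p$ converges in law to *white noise* on $X$, the derivative of $m$ independent two-sided Brownian motions.

A *pair* $(E,U)$ consists of two regions, one in $\mathbb{R}$ and one in $X$ in either order, with $|E|<|U|$. Let $\mathcal W$ be whichever of $W,W^{\mathrm T}$ takes functions on $E$ to functions on $U$. Set $\|f\|_{(a)}=\sup_\xi|\hat f(\xi)|(1+|\xi|)^{-a}$, and let $\Lambda_{E,U}(w)\in[0,\infty]$ be the least constant in

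$$\|f\|_{(1)}\le\Lambda\Big(\sup_U|\mathcal Wf|+\|f\|_{(2)}\Big),\qquad f\in C_c^\infty(E). \tag{2}$$

**THEOREM 2.1 (A PRIORI ESTIMATE).** *For every pair $(E,U)$,*

$$\lim_{t\to\infty}\limsup_{p\to\infty}\Pr\big(\Lambda_{E,U}(w_p)>t\big)=0.$$

*Proof.* Functions may be complex in this proof. Constants depend only on $m$, $E$, $U$ and the seed law.

For $\omega\in\mathbb{R}$ and an integer $K$, let $\mathcal B(\omega,K)$ be the event that some $f\in C_c^\infty(E)$ and some $\xi_0$ with $|\xi_0-\omega|\le K/2$ satisfy

$$|\hat f(\xi_0)|=1,\qquad|\hat f(\xi)|\le1+|\xi-\xi_0|\ \text{ for all }\xi,\qquad\sup_U|\mathcal Wf|\le e^{-K/100}. \tag{3}$$

Replace $f$ by $e^{-\mathrm{i}\omega t}f$ and the kernel by $e^{\mathrm{i}\omega t}w_p$, and call the resulting operator $\mathcal W_\omega$. This preserves (3), now with $|\xi_0|\le K/2$. In particular, the event has period $2\pi p$ in $\omega$.

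We claim that

$$\Pr\big(\mathcal B(\omega,K)\big)\le e^{-cK^2} \tag{4}$$

whenever $p$ and $K$ are large, $K\le200(\log p)^{2/3}$, and $\operatorname{dist}(\omega,\pi p\mathbb{Z})$ is either zero (the *real case*) or at least $10K$ (the *complex case*). Steps 1–4 prove the claim, and Step 5 deduces the theorem.

*Step 1: Two filters.* Fix $\eta\in(0,1)$ with $|E^{+2\eta}|<|U^{-2\eta}|$. Let $g$ be the density of a sum of $r=2\lfloor\eta K/2\rfloor$ independent uniform variables on $[-1/K,1/K]$. It is supported in $[-\eta,\eta]$, and

$$\hat g(\xi)=\Big(\frac{\sin(\xi/K)}{\xi/K}\Big)^r\ge0,\qquad\int\hat g\ge1.$$

Since $|\sin u/u|\le\min(0.96,1/|u|)$ for $|u|\ge1/2$,

$$\int_{|\xi|\ge K/2}(1+|\xi|)^3\hat g(\xi)\,d\xi\le e^{-cK}. \tag{5}$$

Let $\psi(t)=\dfrac{\sin(4Kt)}{\pi t}\dfrac{g(t)}{g(0)}$, so that $\hat\psi=(\mathbf 1_{[-4K,4K]}*\hat g)/\int\hat g$. Then $0\le\hat\psi\le1$, and (5) gives

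$$\hat\psi(\xi)\ge1-e^{-cK}\ \ (|\xi|\le3.5K),\qquad\hat\psi(\xi)\le e^{-cK}(1+|\xi|)^{-3}\ \ (|\xi|\ge4.5K). \tag{6}$$

Hence $|\psi|\le CK$ and $|\psi'|\le CK^2$.

*Step 2: A small matrix with many approximate null vectors.* Define

$$\zeta^i_a=\big\langle e^{\mathrm{i}\omega t}w_p^i,\ \psi(\cdot-a/K)\big\rangle+e^{-K}G^i_a .$$

The $G^i_a$ are auxiliary independent standard Gaussian vectors, in $\mathbb{R}$ in the real case and in $\mathbb{C}=\mathbb{R}^2$ in the complex case. In the real case $\zeta$ is real.

Form a square matrix $Z$ of order $M=O(K)$. Its columns are indexed by all grid points $b/K$ of $E^{+2\eta}$. Its rows are indexed by a fixed set of equally many grid points $a/K$ of $U^{-2\eta}$. The entry is $\zeta^i_{a+b}$, where $i$ is the block of whichever point lies in $X$.

By the sub-Gaussian maximal inequality, outside an event of probability $e^{-K^2}$, the relevant $G^i_a$ are bounded by $K^2$, and so are the primitives of $e^{\mathrm{i}\omega t}w_p$ on the bounded interval in use. We discard that event. Then the entries of $Z$ are at most $K^5$ in modulus, and $\sup_U|\mathcal W_\omega F|\le CK^2\|F'\|_\infty$ for $F\in C_c^1(E^{+3\eta})$.

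Suppose that $\mathcal B(\omega,K)$ occurs, with $f$ in the demodulated form. Put $F=f*(e^{\mathrm{i}\xi_0t}g)$. Then $F$ is supported in $E^{+\eta}$, $|\hat F(\xi_0)|=1$, and $|\mathcal W_\omega F|\le e^{-K/100}$ on $U^{-\eta}$. By (3) and (5),

$$\int(1+|\xi|)|\hat F|\le K^C,\qquad\int_{|\xi|>K}(1+|\xi|)|\hat F|\le e^{-cK}.$$

Let $\gamma_b=F(b/K)/K$. Poisson summation gives

$$\widetilde F(t):=\sum_b\gamma_b\psi(t-b/K)=\frac1{2\pi}\int\hat F(\xi)\sum_{l\in\mathbb{Z}}\hat\psi(\xi+2\pi Kl)\,e^{\mathrm{i}(\xi+2\pi Kl)t}\,d\xi .$$

If $|\xi|\le K$ and $l\ne0$, then $|\xi+2\pi Kl|\ge5K$. Thus (6) yields $\|F-\widetilde F\|_{C^1}\le e^{-cK}$. Since $\|F\|_\infty\ge c$ and $\|\widetilde F\|_\infty\le CK^2\|\gamma\|_\infty$, we obtain $K^{-3}\le\|\gamma\|_\infty\le K^C$.

For $0\le d<L:=\lfloor\eta K\rfloor$, let $\gamma^{(d)}$ be $\gamma$ shifted $d$ places to the right. The entry of $Z\gamma^{(d)}$ in row $a/K$ is $\mathcal W_\omega\widetilde F((a+d)/K)+O(K^Ce^{-K})$. Hence, for a constant $\alpha>0$,

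$$\|Z\gamma^{(d)}\|_2\le\epsilon:=e^{-\alpha K},\qquad0\le d<L. \tag{7}$$

*Step 3: The determinant is small.* Choose a component of $\gamma$ with an entry of modulus at least $K^{-3}$. Starting at its first nonzero entry, read it as the coefficient sequence of a polynomial $Q$ of degree at most $C_0K$.

By Cauchy's estimate, $|Q|\ge K^{-3}e^{-\alpha K/2}$ somewhere on the circle of radius $e^{-\alpha/(2C_0)}$. This radius is a constant less than one, and $\log^+|Q/\epsilon|$ is subharmonic. Its mean over the unit circle is therefore at least $cK$.

The mean of $\log|z+z_0|$ over $|z_0|=1$ is $\log^+|z|$. So there is a unimodular $z_0$ for which

$$\mathcal M(Q+\epsilon z_0)\ge\epsilon e^{cK},$$

where the Mahler measure $\mathcal M$ is the geometric mean of the modulus on the unit circle. Add $\epsilon z_0$ to the corresponding entry of $\gamma$. This increases the bound in (7) by at most a factor $K^C$.

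For a monic polynomial $P$, the coefficient vector of $P\cdot(Q+\epsilon z_0)$ has norm at least $\mathcal M(P)\mathcal M(Q+\epsilon z_0)\ge\epsilon e^{cK}$. Each shift of the modified vector is thus at distance at least $\epsilon e^{cK}$ from the span of the earlier shifts. Comparing the volume spanned by the $L$ shifts with that spanned by their images gives

$$|\det Z|\le\|Z\|_2^{M-L}\,(K^Ce^{-cK})^L\le e^{-c'K^2}. \tag{8}$$

*Step 4: The determinant is rarely small.* We first bound the joint density of the $O(K)$ variables $\zeta^i_a$ that occur in $Z$. Let $u=(u^i_a)$ be coefficients, real in the real case, and put $\Psi^i=\sum_au^i_a\psi(\cdot-a/K)$. The seed part of $\operatorname{Re}\sum u^i_a\zeta^i_a$ has variance

$$\frac1{2p}\sum_{i,t}|\Psi^i(t/p)|^2+\frac1{2p}\operatorname{Re}\sum_{i,t}e^{2\mathrm{i}\omega t/p}\,\Psi^i(t/p)^2. \tag{9}$$

We have $|\hat\Psi^i|\le\|u\|_1\hat\psi$. By (6), the transforms of $|\Psi^i|^2$ and $(\Psi^i)^2$ are at most $e^{-cK}\|u\|_2^2(1+|\xi|)^{-3}$ in modulus for $|\xi|\ge9K$.

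Poisson summation now shows that the first term of (9) is $\frac12\sum_i\|\Psi^i\|_2^2+O(e^{-cK}\|u\|_2^2)$. The second term equals the first in the real case. In the complex case it is $O(e^{-cK}\|u\|_2^2)$, because $2\omega$ is at distance at least $20K$ from $2\pi p\mathbb{Z}$. Integrating $|\hat\Psi^i|^2$ over $[-\pi K,\pi K]$ gives $\sum_i\|\Psi^i\|_2^2\ge K\|u\|_2^2/2$. So (9) is at least $\|u\|_2^2$.

If $\|u\|_2\le p^{1/4}$, each seed has a coefficient of size at most $K^Cp^{-1/4}=o(1)$. The characteristic function of a seed is at most $e^{-\tau^2/4}$ in modulus for small $\tau$. The characteristic function of $\zeta$ is therefore at most $e^{-\|u\|_2^2/4}$ in this range.

For larger $u$ it is at most $\exp(-e^{-2K}\|u\|_2^2/2)$. The integral of this bound over $\|u\|_2>p^{1/4}$ is at most $\exp(CK^2-e^{-2K}p^{1/2}/4)\le1$. By Fourier inversion, $\zeta$ has a density bounded by $2$.

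Order the rows and columns of $Z$ by block and then by position, and let $D_j$ be the leading minor of order $j$. The variable $\zeta_j$ in position $(j,j)$ occurs nowhere else in that minor. Hence $D_j=\zeta_jD_{j-1}+D_j'$, where neither $D_{j-1}$ nor $D_j'$ involves $\zeta_j$. In both cases,

$$\int_{|\zeta_j|\le K^5}|D_j|^{-1/2}\,d\zeta_j\le K^C|D_{j-1}|^{-1/2}.$$

Integrate successively in $\zeta_M,\dots,\zeta_1$ and then in the remaining variables. This gives

$$\mathbb{E}\big[|\det Z|^{-1/2};\ \|\zeta\|_\infty\le K^5\big]\le K^{CK}.$$

Markov's inequality and (8) prove (4).

*Step 5: Summing over frequencies.* Fix a large $\Xi$. For $\omega_0\in\pi\mathbb{Z}$ with $|\omega_0|\ge\Xi$, put $K_0=\lceil(\log\min(|\omega_0|,p))^{2/3}\rceil$. If $\operatorname{dist}(\omega_0,\pi p\mathbb{Z})\ge10K_0$, attach to $\omega_0$ the event $\mathcal B(\omega_0,K_0)$. Otherwise attach $\mathcal B(\omega,100K_0)$, where $\omega$ is the nearest point of $\pi p\mathbb{Z}$.

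By (4), the attached event has probability at most $\min(|\omega_0|,p)^{-2}$. By periodicity, the points with $|\omega_0|\ge p$ give at most $2p$ distinct events. The union therefore has probability at most $C/\Xi+2/p$.

Outside this union, take $f\ne0$ and let $\xi_0$ attain the supremum in $\|f\|_{(1)}$. If $|\xi_0|\le\Xi+2$, then $\|f\|_{(1)}\le(\Xi+3)\|f\|_{(2)}$. Otherwise $f/|\hat f(\xi_0)|$ satisfies the first two conditions of (3). Taking $\omega_0$ nearest to $\xi_0$, we get

$$\sup_U|\mathcal Wf|\ge e^{-K_0}|\hat f(\xi_0)|\ge\|f\|_{(1)}.$$

Thus $\Lambda_{E,U}(w_p)\le\Xi+3$. $\square$

Call a kernel *tame* if $\Lambda_{E,U}(w)<\infty$ for every pair. Say that $w_l\to w$ *tamely* if $w_l\to w$ and $\limsup_l\Lambda_{E,U}(w_l)<\infty$ for every pair. By monotonicity, it suffices to check pairs with rational endpoints. Passing to the limit in (2) shows that a tame limit is tame. We use two sources of tame convergence.

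**(T1) Coupling.** Apply the theorems of Prokhorov and Skorokhod to $w_p$ together with its countably many constants, viewed in $[0,\infty]^{\mathbb{N}}$. By Theorem 2.1, the limiting constants are almost surely finite. Hence every sequence of values of $p$ has a subsequence that can be coupled to converge tamely to white noise, almost surely. In particular, white noise is almost surely tame.

**(T2) Smooth perturbations.** Give $C_c^\infty(X)$ the separable norm $\|\phi\|_*=\sum_i\int|\hat\phi^i|(1+|\xi|)^2d\xi$. Adding $\phi$ to $w$ changes $\mathcal Wf$ by at most $\|\phi\|_*\|f\|_{(2)}$. So if $w$ is tame and $\phi_l\to\phi$ in this norm, then $w+\phi_l\to w+\phi$ tamely.

**LEMMA 2.2 (UNIQUENESS AND COMPACTNESS).** *Let $(E,U)$ be a pair.*

*(i) If $\Lambda_{E,U}(w)<\infty$, $f\in C_c^\infty(E)$ and $\mathcal Wf=0$ on $U$, then $f=0$.*

*(ii) Let $w_l\to w$ tamely and $f_l\in C_c^\infty(E)$. If $\mathcal W_lf_l$ is bounded in $C^j(U)$ for every $j$, then a subsequence of $f_l$ converges in $C^\infty$.*

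*Proof.* Apply (2) to $f^{(j)}$ and use $\|f^{(j)}\|_{(2)}\le\|f^{(j-1)}\|_{(1)}$. This gives

$$\|f^{(j)}\|_{(1)}\le\Lambda\Big(\sup_U|(\mathcal Wf)^{(j)}|+\|f^{(j-1)}\|_{(1)}\Big). \tag{10}$$

In (i), it follows that $|\xi|^j|\hat f(\xi)|\le\Lambda^j(1+|\xi|)\|f\|_{(1)}$ for all $j$. The entire function $\hat f$ then vanishes for real $|\xi|>\Lambda$, so $f=0$.

In (ii), (10) gives $\|f_l^{(j)}\|_{(1)}\le C_j(1+\|f_l\|_{(1)})$ for large $l$. By Fourier inversion and the Arzelà–Ascoli theorem, a subsequence of $f_l/(1+\|f_l\|_{(1)})$ converges in $C^\infty$. If $\|f_l\|_{(1)}$ were unbounded along it, the limit would be a nonzero function supported in $\overline E$ whose image vanishes on $U$. This contradicts (i) for a slight enlargement of $E$. So these norms are bounded, and a further subsequence of $f_l$ converges. $\square$

We next describe failure of $(P_1)$ in terms of kernels. A *layout* $\mathcal G=(R,J,S_+,S_-)$ consists of a bounded open interval $R\subset\mathbb{R}$, a region $J\subset X$ with one interval per block, and regions $S_\pm\subset J$ with disjoint closures. These represent the rows, the columns and the signed support. With $S=S_+\cup S_-$, we require

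$$0<|S|<|R|<|J|.$$

Fix $\beta\in(0,1]$; only Theorem 3.3 uses $\beta<1$. A measurable $v:X\to[-1,1]$ is *admissible* if $\pm v\ge\beta$ on $S_\pm$. A *witness* is a nonzero $h\in C_c^\infty(J)$ such that

$$Wh=0\ \text{ on }R,\qquad\int vh\ge0\ \text{ for every admissible }v.$$

If a witness exists, we say that $w$ *fails on* $\mathcal G$. The set of such kernels is analytic, hence universally measurable.

Failure persists when the layout is made *harder* by shrinking $R$ or enlarging $J$ and $S_\pm$. For small $\eta>0$, put

$$\mathcal G^{\eta}=(R^{-\eta},J^{+\eta},S_\pm^{+\eta}),\qquad\mathcal G^{-\eta}=(R^{+\eta},J^{-\eta},S_\pm^{-\eta}).$$

If $v$ is admissible for $\mathcal G^\eta$, then $\rho*v$ is admissible for $\mathcal G$.

**THEOREM 2.3 (STABILITY OF FAILURE).** *Let $w_l\to w$ tamely, let $\mathcal G$ be a layout, and let $\eta>0$ be small.*

*(a) If infinitely many $w_l$ fail on $\mathcal G$, then $w$ fails on $\mathcal G^\eta$.*

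*(b) If $w$ fails on $\mathcal G$, then all but finitely many $w_l$ fail on $\mathcal G^\eta$.*

*Proof.* (a) We may assume $|S^{+3\eta}|<|R^{-\eta}|$. Let $h_l$ be witnesses and put $T=S^{+2\eta}$. By Lemma 2.2(i), $h_l$ is not supported in $\overline T$ when $l$ is large. Normalize it so that $\int_{T^c}|h_l|=1$.

The functions $\rho*(h_l\mathbf 1_{T^c})$ are then bounded in every $C^j$. On $R^{-\eta}$,

$$W_l\big(\rho*(h_l\mathbf 1_T)\big)=-W_l\big(\rho*(h_l\mathbf 1_{T^c})\big).$$

So Lemma 2.2(ii) applies to $\rho*(h_l\mathbf 1_T)$, and a subsequence of $\rho*h_l$ converges to some $h\in C_c^\infty(J^{+\eta})$. The limit satisfies $Wh=0$ on $R^{-\eta}$, and $\int vh\ge0$ for every $v$ admissible for $\mathcal G^\eta$.

It remains to show that $h\ne0$. Let $v_0=\pm1$ on $S_\pm^{+\eta}$ and $v_0=0$ elsewhere. The function $\rho*v_0-\operatorname{sgn}(h_l)\mathbf 1_{T^c}$ is admissible for $\mathcal G$. Testing $h_l$ against it gives $\int v_0(\rho*h_l)\ge1$, and hence $\int v_0h\ge1$.

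(b) It suffices to prove this with $4\eta$ in place of $\eta$. Suppose that infinitely many $w_l$ do not fail on $\mathcal G^{4\eta}$.

For such $l$, consider in $L^2(J^{+3\eta})$ the subspace $W_l^{\mathrm T}C_c^\infty(R^{-3\eta})$ and the convex set of functions admissible for $\mathcal G^{3\eta}$. Their distance is zero. Otherwise, separation would give a function $h_*$ orthogonal to the subspace with $\int vh_*\ge1$ on the convex set, and $\rho*h_*$ would be a witness on $\mathcal G^{4\eta}$.

Choose $f_l\in C_c^\infty(R^{-3\eta})$ and admissible $v_l$ with $W_l^{\mathrm T}f_l-v_l\to0$ in $L^2(J^{+3\eta})$. By Lemma 2.2(ii), a subsequence of $\rho*f_l$ converges to some $f\in C_c^\infty(R^{-2\eta})$. The smooth function $v=W^{\mathrm T}f$ satisfies $|v|\le1$ on $J^{+2\eta}$ and $\pm v\ge\beta$ on $S_\pm^{+2\eta}$. In particular, $f\ne0$.

Let $h$ be a witness for $w$ on $\mathcal G$. For $|\tau|<\eta$, the function $v(\cdot+\tau)\mathbf 1_J$ is admissible, and

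$$\int v(\cdot+\tau)\,h=\int f(\cdot-\tau)\,Wh=0.$$

It therefore minimizes the pairing with $h$ among admissible functions. A minimizer takes values in $\{\pm1,\pm\beta\}$ almost everywhere on $\{h\ne0\}$. By continuity, $v$ is locally constant on $V=(\operatorname{supp}h)^{+\eta}$. This set is a region, because it is bounded and each of its components has length at least $2\eta$.

Now $f'\ne0$ and $W^{\mathrm T}f'=0$ on $V$, so Lemma 2.2(i) gives $|V|\le|R^{-2\eta}|$. The same lemma applied to $h\in C_c^\infty(V)$ gives $|R|\le|V|$. This is a contradiction. $\square$

Write $\Pi(\mathcal G)$ for the probability that white noise fails on $\mathcal G$. Theorem 2.3, the coupling (T1) and Fatou's lemma give

$$\Pi(\mathcal G^{-\eta})\le\liminf_p\Pr(w_p\text{ fails on }\mathcal G)\le\limsup_p\Pr(w_p\text{ fails on }\mathcal G)\le\Pi(\mathcal G^{\eta}). \tag{11}$$

The next theorem shows that these bounds are never zero or one.

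**THEOREM 2.4 (SMOOTH PERTURBATIONS PRODUCE BOTH OUTCOMES).** *Let $w$ be tame and let $\mathcal G$ be a layout. There are $\phi_0,\phi_1\in C_c^\infty(X)$ such that $w+\phi_1$ fails on $\mathcal G$ and $w+\phi_0$ does not. Moreover, $0<\Pi(\mathcal G)<1$.*

*Proof.* We begin with two solvability facts.

*Fact 1.* Let $(E,U)$ be a pair, and let $t_0$ be a point of the space containing $U$. There is a distribution $e=\delta_{t_0}-u$, with $u$ supported in $\overline U$, such that the transpose of $\mathcal W$ maps $\rho*e$ to a function vanishing on $E^{-\eta}$.

Indeed, there are $C$ and $j$ such that $|\mathcal Wf(t_0)|\le C\|\mathcal Wf\|_{C^j(U)}$ on $C_c^\infty(E)$. Otherwise we could choose $f_l$ with $\|\mathcal Wf_l\|_{C^l(U)}\le1$ and $|\mathcal Wf_l(t_0)|\ge l$, contrary to Lemma 2.2(ii). The Hahn–Banach theorem gives $u$ supported in $\overline U$ with $\langle u,\mathcal Wf\rangle=\mathcal Wf(t_0)$. Taking $f=\rho*\varphi$ for $\varphi\in C_c^\infty(E^{-\eta})$ proves the fact.

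*Fact 2.* Let $e$ be a nonzero multiple of $\delta_{t_0}$ plus a distribution with compact support in $(t_0,\infty)$. For any smooth $v$ and any bounded interval, there is $\phi\in C_c^\infty(\mathbb{R})$ with $\phi\star e=v$ on that interval.

To see this, write $e=a\delta_{t_0}*(\delta_0-e_1)$, with $e_1$ compactly supported in $(0,\infty)$. The series in

$$e^{-1}=a^{-1}\delta_{-t_0}*\sum_{j\ge0}e_1^{*j}$$

is locally finite. Cut off $v$ outside the interval, put $\phi=v\star e^{-1}$, and cut off $\phi$ sufficiently far away.

*Construction of $\phi_0$.* Choose a small $\eta$, an interval $U$ with $|U|>|S^{+4\eta}|$, and a point $t_0$ to the left of $\overline U$, such that $\{t_0\}\cup\overline U\subset R^{-\eta}$. Fact 1 with $E=S^{+4\eta}$ gives $f=\rho*e\in C_c^\infty(R)$ with $W^{\mathrm T}f=0$ on $S^{+3\eta}$.

Take $v\in C_c^\infty(S^{+2\eta})$ with $|v|\le1$ and $v=\pm1$ on $S_\pm^{+\eta}$. By Fact 2, choose $\phi$ with $(\phi^i\star e)_i=v$ on $J^{+\eta}$. For the kernel $w+\lambda\phi$, the image of $f/\lambda$ on $J$ is

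$$\tilde v=\rho*v+\lambda^{-1}W^{\mathrm T}f.$$

For large $\lambda$, the function $\tilde v\mathbf 1_J$ is admissible and has modulus at most $1/2$ outside $S^{+3\eta}$.

A witness $h$ for this kernel would satisfy $\int\tilde vh=0$, making $\tilde v\mathbf 1_J$ a minimizer. Then $h$ would vanish almost everywhere outside $S^{+3\eta}$, contrary to Lemma 2.2(i). So we may take $\phi_0=\lambda\phi$.

*Construction of $\phi_1$.* For small $\eta$, apply Fact 1 with $E=R^{+\eta}$ and $U=J^{-5\eta}$. Take $t_0$ to be the left endpoint of $J^{-2\eta}$ in the first block. Then $W(\rho*e)=0$ on $R$.

Let $h_0\in C_c^\infty(J^{-2\eta})$ and $\epsilon>0$. Fact 2 applies to the first component of $h_0+\epsilon e$. Choose $\phi_1$, supported in the first block, with

$$\phi_1^1\star(h_0+\epsilon e)^1=-Wh_0\quad\text{on }R^{+\eta}.$$

For the kernel $w+\phi_1$, the function

$$h=\rho*h_0+\epsilon\,\rho*e\in C_c^\infty(J) \tag{12}$$

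has zero image on $R$. Take $h_0\ne0$ supported in one interval of $S^{-2\eta}$, with the sign of that interval. Every admissible $v$ then satisfies $\int vh\ge\beta\|h_0\|_1-\epsilon\|\rho*e\|_1$. This is positive for small $\epsilon$, so $h$ is a witness.

*The probabilities.* Let $\mathcal D$ be a countable dense subset of $(C_c^\infty(X),\|\cdot\|_*)$. By the Cameron–Martin theorem, adding a fixed $\phi\in\mathcal D$ to white noise preserves null sets.

If $\Pi(\mathcal G)=0$, there is therefore a tame $w$ such that no $w+\phi$ with $\phi\in\mathcal D$ fails on $\mathcal G$. Construct $\phi_1$ for $w$ and $\mathcal G^{-\eta}$, and approximate it from $\mathcal D$. By (T2), this contradicts Theorem 2.3(b).

If $\Pi(\mathcal G)=1$, there is a tame $w$ such that every $w+\phi$ with $\phi\in\mathcal D$ fails on $\mathcal G$. Approximating the function $\phi_0$ constructed for $\mathcal G^\eta$ contradicts Theorem 2.3(a). $\square$

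## 3. TOEPLITZ-BLOCK SENSING MATRICES FOR RECOVERY OF BURST SIGNALS

We now apply Section 2 to $(P_1)$. The matrix is always the one in (1), with $m$ fixed and with i.i.d. sub-Gaussian seeds of mean zero and variance one.

**THEOREM 3.1 (ABSENCE OF A SHARP PHASE TRANSITION).** *Let $x$ be a burst signal with a fixed profile. Suppose $k/N\to\kappa$ and $n/N\to\delta$, where $0<\kappa<\delta<1$. Then*

$$0<\liminf_{p\to\infty}\Pr\big((P_1)\text{ recovers }x\big)\le\limsup_{p\to\infty}\Pr\big((P_1)\text{ recovers }x\big)<1.$$

*Proof.* Take $\beta=1$ and the layout $\mathcal G$ with $R=(0,m\delta)$, $J=\{1,\dots,m\}\times(0,1)$ and the given profile. Put

$$\Phi(z)=\sum_{x^i_j\ne0}\operatorname{sgn}(x^i_j)z^i_j-\sum_{x^i_j=0}|z^i_j|.$$

For small $t>0$, $\|x-tz\|_1=\|x\|_1-t\Phi(z)$. By convexity, recovery fails exactly when some nonzero $z\in\ker A$ has $\Phi(z)\ge0$. We claim that, for fixed small $\eta$ and large $p$,

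$$w_p\text{ fails on }\mathcal G^{-\eta}\ \Longrightarrow\ \text{recovery fails}\ \Longrightarrow\ w_p\text{ fails on }\mathcal G^{\eta}. \tag{13}$$

For the first implication, let $h$ be a witness. For $0\le\tau<1/p$, define $z(\tau)^i_j=h^i(j/p+\tau)$. Then

$$(Az(\tau))_q=\sqrt p\,(W_ph)(q/p-\tau)=0,\qquad1\le q\le n. \tag{14}$$

Let $v=\operatorname{sgn}(x^i_j)$ on the cell $\{i\}\times[j/p,(j+1)/p)$ when $x^i_j\ne0$, and let $v=-\operatorname{sgn}h$ elsewhere. This function is admissible for $\mathcal G^{-\eta}$, so

$$\int_0^{1/p}\Phi(z(\tau))\,d\tau=\int vh\ge0.$$

Since $z(\tau)\ne0$ on a set of positive measure, some nonzero $z(\tau)$ has $\Phi(z(\tau))\ge0$.

For the second implication, take a nonzero $z\in\ker A$ with $\Phi(z)\ge0$. Put $h^i=\sum_jz^i_j\,\rho_{1/(2p)}(\cdot-j/p)$. Then

$$W_ph(t)=p^{-1/2}\sum_{q\in\mathbb{Z}}\rho_{1/(2p)}(q/p-t)\sum_{i,j}s^i_{q+j}z^i_j=0,\qquad t\in R^{-\eta}. \tag{15}$$

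Every $v$ admissible for $\mathcal G^\eta$ satisfies $\int vh\ge\Phi(z)$, so $h$ is a witness.

Combining (11) and (13) gives, for all small $\eta$,

$$\Pi(\mathcal G^{-\eta})\le\liminf_p\Pr(\text{recovery fails})\le\limsup_p\Pr(\text{recovery fails})\le\Pi(\mathcal G^\eta). \tag{16}$$

Both outer terms lie in $(0,1)$ by Theorem 2.4. $\square$

The matrices (1) are nested as $n$ grows, and adding a row cannot destroy recovery. We may therefore define $n^*$ as the least $n$ for which $(P_1)$ recovers $x$, with $n^*=\infty$ if there is none. For i.i.d. Gaussian matrices, the corresponding ratio $n^*/N$ tends in probability to $\delta_G(\kappa)$.

**THEOREM 3.2 (LIMIT LAW FOR THE NUMBER OF MEASUREMENTS).** *Let $x$ be a burst signal whose fixed profile has at most one interval in each block, with $0<\kappa<1$. Then $n^*/N$ converges in distribution to a random variable $\Theta$. Its law depends on $m$ and the profile but not on the seed distribution, and its support is $[\kappa,1]$.*

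*Proof.* Keep $\beta=1$. Translate each block so that the midpoint of its burst is at the origin. If it has no burst, use the midpoint of the block. Call the translated regions $J_0$ and $S_{0,\pm}$. For $\kappa<\theta<1$, define the layout

$$\mathcal H_\theta=\Big(\sqrt\theta\,(-m/2,m/2),\ \ J_0/\sqrt\theta,\ \ S_{0,\pm}/\sqrt\theta\Big),$$

and put

$$\Theta(w)=\sup\{\theta\in(\kappa,1):w\text{ fails on }\mathcal H_\theta\},\qquad\sup\emptyset=\kappa. \tag{17}$$

If $\theta<\theta'$, then $\mathcal H_\theta$ is harder than $\mathcal H_{\theta'}^{\eta}$ for small $\eta$. This is where we use the assumption of one burst per block. Theorem 2.3 now shows that $\Theta(w_l)\to\Theta(w)$ under tame convergence. Let $\Theta$ denote the value of (17) at white noise. Then

$$\Pr(\Theta>\theta)\le\Pi(\mathcal H_\theta)\le\Pr(\Theta\ge\theta).$$

*Convergence.* Fix $\delta\in(\kappa,1)$, and let $\mathcal G$ be the layout from the preceding proof. For $\lambda$ near one, form $\mathcal G_\lambda$ by dilating $J$ and $S_\pm$ by $\lambda$ about the chosen midpoints, and $R$ by $1/\lambda$ about its own midpoint. For $\lambda>1$, this layout is harder than some $\mathcal G^\eta$. For $\lambda<1$, it is easier than some $\mathcal G^{-\eta}$.

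The law of white noise is invariant under separate translations of its components. It is also invariant under a common dilation, up to a scalar that does not affect failure. Hence $\Pi(\mathcal G_\lambda)=\Pi(\mathcal H_{\delta/\lambda^2})$. Letting $\lambda\to1$ in (16) gives

$$\Pr(\Theta>\delta)\le\liminf_p\Pr(n^*>\delta N)\le\limsup_p\Pr(n^*>\delta N)\le\Pr(\Theta\ge\delta).$$

If $n<k$, there is a nonzero null vector $z$ supported on the support of $x$, and one of $\pm z$ has $\Phi\ge0$. So $n^*\ge k$. If $\delta>1$, then (15), Lemma 2.2(i) and Theorem 2.1 show that $\ker A=\{0\}$ with probability tending to one. This proves convergence in distribution.

*Support.* Suppose $\Pr(a<\Theta<b)=0$ for some $\kappa<a<b<1$. By the Cameron–Martin theorem, there is a tame $w$ with $\Theta(w+\phi)\notin(a,b)$ for every $\phi\in\mathcal D$. By (T2) and continuity, this holds for every $\phi\in C_c^\infty(X)$.

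Theorem 2.4 gives $\phi_0$ and $\phi_1$ with $\Theta(w+\phi_0)\le a$ and $\Theta(w+\phi_1)\ge b$. The intermediate value theorem on the segment from $\phi_0$ to $\phi_1$ gives a contradiction. $\square$

Clustering of the support is not essential for failure. The next result keeps the uniformly random support of [4] and replaces the zero-median assumption by nonnegativity. It applies only at high density.

**THEOREM 3.3 (NONNEGATIVE SIGNALS ON RANDOM SUPPORTS).** *Let $x\ge0$ have a uniformly random support of size $k$. If $k/N\to\kappa\in(1/2,1)$ and $n/N\to\delta\in(0,1)$, then*

$$\limsup_{p\to\infty}\Pr\big((P_1)\text{ recovers }x\big)<1.$$

*Proof.* Choose $0<\beta<\beta'<2\kappa-1$. Let $\mathcal G$ have $R$ and $J$ as in Theorem 3.1, a short interval $S_+\subset J$, and $S_-=\emptyset$. Fix a small $\eta$. By (11) and Theorem 2.4, $w_p$ has a witness $h$ on $\mathcal G^{-2\eta}$ with probability bounded away from zero.

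Let $\chi$ be the step function equal to $1$ on the cells of the support and $-1$ on the other cells. At each point of $J^{-\eta}$, the function $\rho*\chi$ has mean tending to $2\kappa-1$ and variance $O(1/p)$. It is also uniformly Lipschitz. Hence $\rho*\chi\ge\beta'$ throughout $J^{-\eta}$ with probability tending to one.

Suppose that both events occur and that $x$ solves $(P_1)$. The optimality condition gives a vector in the row space of $A$ that is bounded by one in modulus and equals one on the support. Let $v$ be its step function, extended by zero, so that $v\ge\chi$ on $J$.

As in (14), the sampled versions of $\rho*h$ lie in $\ker A$. Thus $\int(\rho*v)h=0$. For small $\epsilon>0$, however, the function $(\beta/\beta')^{1/2}\rho*v-\epsilon\operatorname{sgn}h$ is admissible for $\mathcal G^{-2\eta}$. Its pairing with $h$ is $-\epsilon\|h\|_1<0$, a contradiction. $\square$

For $\delta_G(\kappa)<\delta<1$, Gaussian matrices recover these same signals with probability tending to one.

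We finish with the convex hull of the columns. It avoids the origin exactly when the feasible sets $\{z\ge0:Az=y\}$ of nonnegative recovery are bounded. Let $n^\circ$ be the least $n$ for which this happens. For i.i.d. Gaussian matrices, Wendel's formula [17] gives $n^\circ/N\to1/2$ in probability.

**THEOREM 3.4 (THE ORIGIN AND THE CONVEX HULL OF THE COLUMNS).** *The ratio $n^\circ/N$ converges in distribution to a random variable whose law depends only on $m$ and has support $[0,1]$.*

*Proof.* Drop $S_\pm$ from the definition of a layout, and call $v$ admissible if it is bounded and $v\ge1$. A witness is now a nonzero $h\ge0$ in $C_c^\infty(J)$ with $Wh=0$ on $R$. We verify Theorems 2.3 and 2.4 for this definition.

For Theorem 2.3(a), normalize $\int h_l=1$. Then $\rho*h_l$ has a subsequence converging in $C^\infty$ to a witness on $\mathcal G^\eta$.

For Theorem 2.3(b), the separation argument is unchanged. For large $l$, it gives $g_l=\rho*f_l\in C_c^\infty(R^{-2\eta})$ with $W_l^{\mathrm T}g_l>0$ on $J^{+2\eta}$. Rescale so that $\int_JW_l^{\mathrm T}g_l=1$. By positivity, $W_l^{\mathrm T}(\rho*g_l)$ is bounded in every $C^j(J^{-\eta})$.

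By Lemma 2.2(ii), a subsequence of $\rho*g_l$ converges to some $f\in C_c^\infty(R^{-\eta})$. The function $v=W^{\mathrm T}f$ is nonnegative on $J^{+\eta}$ and has integral at least one there, so $f\ne0$. If $h$ is a witness on $\mathcal G$, the identities $\int v(\cdot+\tau)h=0$ for $|\tau|<\eta$ force $v=0$ on $V=(\operatorname{supp}h)^{+\eta}$. Lemma 2.2(i) gives the contradiction $|R|\le|V|\le|R^{-\eta}|$.

For Theorem 2.4, fix $f\in C_c^\infty(R)$ with integral one, and let $\phi_0$ equal a large constant on a large interval in each block. The image of $f$ is then positive on $J$, which excludes a witness. For $\phi_1$, use (12) with $h_0\ge0$ and $h_0=1$ on $J^{-3\eta}$. The negative part of $\rho*e$ is supported where $\rho*h_0=1$, so $h\ge0$ for small $\epsilon$.

Finally, the constructions in (14) and (15) preserve nonnegativity. Thus (13) holds for the event that the convex hull contains the origin. The proof of Theorem 3.2 now applies with $\kappa=0$ and with dilations about the midpoints of the blocks. $\square$

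## 4. CONCLUSIONS

In this paper, we have shown that $\ell_1$ recovery of bursts of proportional length has no sharp threshold for random Toeplitz-block matrices with a fixed number of blocks. Success and failure both keep positive probability at every sampling ratio strictly between the sparsity ratio and one. For at most one burst per block, the Gaussian threshold is replaced by the white-noise functional (17), which is the same for binary, Gaussian and all other centered sub-Gaussian seeds.

The proofs use compactness and give no numerical bounds on these probabilities, which may be very small far from the Gaussian curve. We have not determined whether $\Theta$ has atoms. For several bursts in one block, we have proved Theorem 3.1 but not convergence in distribution. It also remains open whether Theorem 3.3 has a counterpart, at some sampling ratios above the Gaussian threshold, for densities below $1/2$.
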